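# Jackknife+ Rescaled Scores Reach Nominal Coverage for Every Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife+ rescaled scores make conformal intervals adaptive by dividing each error by a kernel estimate of its local mean, computed on the calibration data. Their known coverage guarantee is $1-2\alpha$, on average over the $N$ calibration points. We prove that the unmodified intervals have coverage at least $1-\alpha-O(N^{-1/5})$, uniformly over all fixed kernels and all i.i.d. data distributions. No density, moment or dimension assumption is needed. Given the calibration data, coverage is at least $1-\alpha-\varepsilon$ at all levels $\alpha$ at once, except with probability $O(\varepsilon^{-5/2}N^{-1/2})$, and both exponents are optimal. We also give a local coverage bound for these intervals whose leading term has the best possible dependence on the score-input mutual information. Independence is essential: for exchangeable data, the factor of two cannot be removed.

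## 1 Introduction

Split conformal intervals can be made adaptive by normalizing errors with an estimate of their local size [1]. Deutschmann, Rigotti and Rodríguez Martínez [2] use the Jackknife+ [3] to fit this estimate on the calibration set itself. They prove two results. First, their intervals have marginal coverage at least $1-2\alpha$. Second, split conformal prediction with a fixed score has coverage at least
$$1-\alpha-\frac{\sqrt{1-e^{-I}}}{\rho}\tag{1}$$
on any input region of probability at least $\rho$, where $I$ is the mutual information between score and input.

These results leave three gaps. The coverage measured in [2] is near $1-\alpha$, well above the guarantee. A calibration-conditional (PAC) bound is left open there; such bounds hold for split conformal prediction [4] but fail for the general Jackknife+ [5]. Finally, (1) does not apply to the Jackknife+ intervals, which use $N$ different fitted scores.

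We address all three with one theorem. It rests on the observation that the intervals depend only on *comparisons* between two rescaled scores. For a Nadaraya–Watson estimator, each comparison is the sign of a quadratic expression in sums over the sample. Such a sign rarely changes when a small part of the sample is redrawn, whatever the kernel and the data distribution.

### 1.1 Contributions

- We improve the global guarantee from $1-2\alpha$ to $1-\alpha-\min\{\alpha,\,30(N-1)^{-1/5}\}$ for every fixed kernel.
- We prove a distribution-free PAC bound, uniform in the level, and a lower bound that matches it up to a constant. This answers the question of [2] for fixed kernels.
- We replace (1) by its optimal form and extend it to the Jackknife+ intervals, conditionally on the calibration set and simultaneously over all regions.
- We show that marginal coverage can fall short of $1-\alpha$ by order $N^{-1/3}$ for i.i.d. data, and by almost $\alpha$ for exchangeable data.

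### 1.2 Related Work

**Stability of fitted values.** Barber et al. [3] remove the factor of two for inflated intervals when predictions are stable, and without inflation for nearest neighbours. The closest conditional guarantees are those of Steinberger and Leeb [6], Liang and Barber [7], and Amann, Leeb and Steinberger [8]. They assume stable predictions, and they either inflate the intervals or bound a conditional density. They therefore give no bound for the original intervals that is uniform over kernels and distributions.

**Randomized thresholds.** Gasparin [9] obtains marginal coverage $1-\alpha$ for any symmetric score by running the Jackknife+ at a random level between about $0$ and $2\alpha$. We keep the level fixed and also control conditional coverage.

**Information and local coverage.** Correia et al. [10] apply the data processing inequality to the coverage event. Laplante [11] and Colombo [12] bound the conditional coverage of split methods through divergences and variances. Proposition 1 is an elementary result of this kind. The substantial step is its transfer to scores fitted on the calibration set.

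**Sensitivity of threshold functions.** Our leave-one-out covariance computation goes back to Rogers and Wagner [13]. Devroye and Wagner [14] used the stability of the sign of a sum to study kernel classifiers. For signs of polynomials, we use the recent proof of the asymptotic Gotsman–Linial conjecture [15], together with a reduction due to Peres [16] and extended in [17]. Kane's earlier bound [18] would give the same exponents with extra logarithms.

### 1.3 Definitions

We condition on the training data. The calibration set $\mathcal C=(Z_1,\dots,Z_N)$, $N\ge2$, and the test point $Z=(X,y)$ are i.i.d. with law $\pi$. The base score $s(z)\in[0,\infty)$ is any measurable function, for example $|y-\mu(x)|$ for a trained model $\mu$. We write $m=N-1$, and $D_i$ for $\mathcal C$ with $Z_i$ removed. Logarithms are natural.

A *fixed kernel* is any measurable $K(x,x')\in[0,\infty)$ that does not depend on $\mathcal C$. It may be asymmetric, depend on $N$, and be learned on the training data. For a sample $D$, put
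$$A_D(x)=\sum_{z'\in D}K(x,x')s(z'),\qquad W_D(x)=\sum_{z'\in D}K(x,x'),\qquad \hat s_D(x)=\frac{A_D(x)}{W_D(x)},$$
with $\hat s_D(x)=1$ when $A_D(x)=0$.

We also allow the $k$-nearest-neighbour mean of the scores, $k\le m$, which is used in the experiments of [2]. Distance ties are broken by i.i.d. uniform marks attached to the points, and a zero mean is again replaced by $1$.

The rescaled score is $\sigma_D(z)=s(z)/\hat s_D(x)$. For $\alpha\in(0,1)$, let $Q_\alpha=\lceil(1-\alpha)(N+1)\rceil$. The prediction set of [2] is
$$C^\alpha(x)=\Big\{y:\ s(x,y)\le \text{the }Q_\alpha\text{-th smallest of }\big(\hat s_{D_i}(x)\,\sigma_{D_i}(Z_i)\big)_{i\le N}\Big\},$$
with threshold $+\infty$ if $Q_\alpha>N$. We say that $z$ *beats* $Z_i$ if $\sigma_{D_i}(z)>\sigma_{D_i}(Z_i)$, and let $r(z)$ be the fraction of calibration points that $z$ beats. Then
$$y\notin C^\alpha(x)\iff r(z)\ge Q_\alpha/N.\tag{2}$$
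The conditional miscoverage is $\mathrm{err}_\alpha=\mathbb P(y\notin C^\alpha(X)\mid\mathcal C)$.

## 2 Local Coverage and Mutual Information

We first determine how much local miscoverage a given mutual information permits. Let $\mathrm{kl}(\beta,\alpha)$ be the Kullback–Leibler divergence between Bernoulli laws of means $\beta$ and $\alpha$.

**Definition 1 (Local risk envelope).** For $\alpha,\rho\in(0,1)$ and $I\in[0,\infty]$, let $\Psi(\alpha,\rho,I)$ be the largest $\beta\in[\alpha,\min(1,\alpha/\rho)]$ such that
$$J(\beta):=\rho\,\mathrm{kl}(\beta,\alpha)+(1-\rho)\,\mathrm{kl}\Big(\frac{\alpha-\rho\beta}{1-\rho},\alpha\Big)\le I.$$
Set $\Psi(\alpha,1,I)=\alpha$.

**Proposition 1 (Optimal bound for a fixed score).** *Let $S^\alpha$ be the split conformal set of a score with $\mathrm{MI}(X,s)\le I$. If $\mathbb P(X\in\omega)=\rho>0$, then*
$$\mathbb P\big(y\notin S^\alpha(X)\mid X\in\omega\big)\le\Psi(\alpha,\rho,I)\le\alpha+\min\Big\{\sqrt{\frac{(1-\rho)I}{2\rho}},\ \frac{\sqrt{1-e^{-I}}}{2\rho}\Big\}.$$
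*No smaller function of $(\alpha,\rho,I)$ can replace $\Psi$ for all $N$.*

The penalty in (1) is thus at least halved, and it grows at most like $\rho^{-1/2}$ on small regions. All proofs are in the supplementary material.

## 3 Theoretical Results: Nominal Coverage of Rescaled Scores

### 3.1 Stability of Score Comparisons

For $D\sim\pi^m$ and an integer $b\ge1$, let $D^{(b)}$ be obtained by redrawing each point of $D$ from $\pi$, independently with probability $1/b$.

**Definition 2 (Comparison stability).** Let $\hat s_D>0$ be a scale estimator that is symmetric in $D$, and put $g_{z,z'}(D)=\mathbf 1\{\sigma_D(z)>\sigma_D(z')\}$. The estimator is *$\kappa$-stable*, for $\kappa\ge2$, if
$$\mathbb P\big(g_{z,z'}(D)\ne g_{z,z'}(D^{(b)})\big)\le\kappa/\sqrt b\qquad\text{for all }z,z',b.$$

For the estimators of Section 1.3, this property holds automatically.

**Proposition 2 (Kernel means are stable).** *For every $\pi$ and $N$, the estimator with any fixed kernel is $36$-stable, and the $k$-nearest-neighbour estimator is $2\sqrt k$-stable.*

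### 3.2 Global and Local Coverage Guarantees

Let $I_{\mathcal C}$ be the mutual information between $X$ and $\sigma_{D_N}(Z)$, with $\mathcal C$ held fixed.

**Theorem 3 (Coverage of $C^\alpha$).** *For a $\kappa$-stable estimator, there is a random variable $\Gamma=\Gamma(\mathcal C)\ge0$ with*
$$\mathbb P(\Gamma>\varepsilon)\le\frac{114\,\kappa}{\varepsilon^{5/2}\sqrt m}\quad(\varepsilon>0),\qquad \mathbb E\,\Gamma\le7\Big(\frac{\kappa^2}m\Big)^{1/5},$$
*such that the following hold simultaneously for all $\alpha\in(0,1)$.*

*(a) $\mathrm{err}_\alpha\le\alpha+\Gamma$.*

*(b) For every measurable $\omega$ with $\rho=\mathbb P(X\in\omega)>0$,*
$$\mathbb P\big(y\notin C^\alpha(X)\mid X\in\omega,\ \mathcal C\big)\le\Psi(\alpha,\rho,I_{\mathcal C})+\Gamma/\rho.$$

*(c) If the law of $s(Z)$ given $X$ has no atoms, then $\mathrm{err}_\alpha\ge\alpha-\Gamma-2/N$.*

Taking $\kappa=36$, and keeping the bound of [2] when it is better, gives the following.

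**Corollary 4 (Every fixed kernel).** *For every fixed kernel and every $\pi$,*
$$\mathbb P\big(y\in C^\alpha(X)\big)\ge1-\alpha-\min\{\alpha,\ 30\,m^{-1/5}\}.$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal C$,*
$$\mathbb P\big(y\in C^\alpha(X)\mid\mathcal C\big)\ge1-\alpha-30\,(\delta^2m)^{-1/5}\qquad\text{for all }\alpha.$$

In the conditional statements, the level and the region may be chosen after looking at the calibration data.

## 4 Worst-Case Evaluation

### 4.1 Calibration-Conditional Coverage

Split conformal prediction has conditional error of order $N^{-1/2}$, with exponential tails. Rescaled scores can behave much worse, even with a histogram kernel.

**Theorem 5 (The PAC bound is optimal).** *Let $K(x,x')=\mathbf 1\{x=x'\}$.*

*(a) For any $0<\alpha_0<\alpha_1<1$, there are $c,\varepsilon_0,N_0>0$ such that, for all $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$, some finitely supported $\pi$ satisfies*
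$$\mathbb P\big(\exists\,\alpha\in[\alpha_0,\alpha_1]:\ \mathrm{err}_\alpha>\alpha+\varepsilon\big)\ge c\min\{1,\ \varepsilon^{-5/2}N^{-1/2}\}.$$

*(b) For any $\alpha\in(0,1/2]$, there are $\pi$ and $c>0$ such that $\mathbb P(\mathrm{err}_\alpha\ge17\alpha/16)\ge cN^{-1/2}$ for all large $N$.*

Part (a) matches Theorem 3 up to a constant. Part (b) rules out exponential PAC bounds even at a single level.

### 4.2 Marginal Coverage

**Proposition 6 (Limits on marginal coverage).** *Fix $\alpha\in(0,1/2]$. There is $c>0$ such that the following hold for all large $N$.*

*(a) For some fixed kernel and some exchangeable sequence, coverage is at most $1-2\alpha+5/(N+1)$.*

*(b) For some fixed kernel and some i.i.d. sequence, coverage is at most $1-\alpha-cN^{-1/3}$.*

By (a), no argument that uses only exchangeability, as those of [2, 3] for the $1-2\alpha$ bound do, can prove Corollary 4. Both examples use asymmetric kernels.

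## 5 Limitations and Risks

**Constants.** The marginal bound improves on $1-2\alpha$ only when $m>(30/\alpha)^5$. The results describe worst-case behaviour in $N$ and are not useful numerical certificates for small calibration sets.

**The marginal exponent.** At a fixed level, the worst marginal deficit lies between the orders $N^{-1/3}$ and $N^{-1/5}$. We do not determine its exact order. The optimality of $N^{-1/5}$ concerns conditional coverage over an interval of levels.

**Kernel tuning.** The $1-2\alpha$ guarantee of [2] also allows kernels tuned on the calibration data. Theorem 3 applies to such a rule only if Definition 2 is verified for it, which we have not done for mutual-information tuning.

**Risks.** The quantity $I_{\mathcal C}$ depends on the unknown $\pi$. Substituting an estimate in Theorem 3(b) gives a guarantee only if the estimate is a valid upper bound.

## 6 Conclusions

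For i.i.d. data and any fixed kernel, the factor of two in the guarantee for Jackknife+ rescaled scores disappears at a rate independent of the kernel and the distribution. The intervals also satisfy PAC and local coverage bounds. Reusing the calibration data has a cost: the worst conditional deficit over levels is of order $N^{-1/5}$, against $N^{-1/2}$ for a score fixed in advance. The exact marginal rate and the effect of kernel tuning remain open.

## References

[1] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, L. Wasserman. Distribution-free predictive inference for regression. *J. Amer. Statist. Assoc.* 113, 2018.

[2] N. Deutschmann, M. Rigotti, M. Rodríguez Martínez. Adaptive conformal regression with Jackknife+ rescaled scores. arXiv:2305.19901.

[3] R. F. Barber, E. J. Candès, A. Ramdas, R. J. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.* 49, 2021.

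[4] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

[5] M. Bian, R. F. Barber. Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647.

[6] L. Steinberger, H. Leeb. Conditional predictive inference for stable algorithms. *Ann. Statist.* 51, 2023.

[7] R. Liang, R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[8] N. Amann, H. Leeb, L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.

[9] M. Gasparin. Jackknife+: new insights, extensions and merging. arXiv:2612.13491.

[10] A. H. C. Correia, F. V. Massoli, C. Louizos, A. Behboodi. An information theoretic perspective on conformal prediction. arXiv:2405.02140.

[11] F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.

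[12] N. Colombo. PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023.

[13] W. H. Rogers, T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.

[14] L. Devroye, T. J. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* 25, 1979.

[15] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

[16] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[17] I. Diakonikolas, P. Raghavendra, R. A. Servedio, L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011.

[18] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* 23, 2014.

---

# Supplementary Material

## S.1 The Local Risk Envelope

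**Lemma S.1.** *Let $E$ be an event of probability $\alpha$ that is conditionally independent of $X$ given a random variable $S$ with $\mathrm{MI}(X,S)\le I$. If $\mathbb P(X\in\omega)=\rho>0$, then $\mathbb P(E\mid X\in\omega)\le\Psi(\alpha,\rho,I)$.*

*Proof.* Put $\beta=\mathbb P(E\mid X\in\omega)\le\min(1,\alpha/\rho)$. We may assume $\rho<1$ and $\beta>\alpha$. Since $\mathbb P(E\mid X\notin\omega)=(\alpha-\rho\beta)/(1-\rho)$, the mutual information between $\mathbf 1\{X\in\omega\}$ and $\mathbf 1_E$ equals $J(\beta)$. By data processing, it is at most $I$. ∎

*Proof of Proposition 1.* The split conformal miscoverage event has probability at most $\alpha$. It is determined by $s(Z)$ and by data independent of $Z$. Take its union with an independent event so that its probability becomes exactly $\alpha$, and apply Lemma S.1.

Let $\rho<1$ and $\Delta=\Psi-\alpha$. Pinsker's inequality gives
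$$I\ge J(\Psi)\ge2\rho\Delta^2+\frac{2\rho^2\Delta^2}{1-\rho}=\frac{2\rho\Delta^2}{1-\rho}.$$
The $2\times2$ table with mutual information $J(\Psi)$ is at total variation distance $2\rho\Delta$ from the product of its marginals. The Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ gives the second bound on $\Delta$.

For optimality, let $(X,B)\in\{0,1\}^2$ follow this table, so that $\mathbb P(X=1)=\rho$, $\mathbb P(B=1)=\alpha$ and $\mathbb P(B=1\mid X=1)=\Psi$. Let $s=B+V$, with $V$ independent and uniform on $(0,1)$. Then $\mathrm{MI}(X,s)=J(\Psi)\le I$. The conformal threshold tends to $1$ in probability, so the miscoverage on $\{X=1\}$ tends to $\Psi$. For $\rho=1$, use a constant input and any continuous score. ∎

With $K\equiv1$, the set $C^\alpha$ is the split conformal set. The same example therefore shows that $\Psi$ cannot be lowered in Theorem 3(b).

## S.2 Formal Coverage Guarantees

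The proof has three parts.

- We view a score comparison as a polynomial threshold function on a cube.
- We smooth the comparisons and show that the Jackknife+ rank $r$ is close to the population rank of a single fitted score.
- We convert the rank error into a coverage error.

### S.2.1 Comparisons as threshold functions

**Average Sensitivity Theorem [15].** *Let $p$ be a real polynomial of degree at most $d$, $d\ge1$. Let $\xi$ be uniform on $\{\pm1\}^b$, and let $\xi'$ be $\xi$ with one uniformly chosen coordinate flipped. Then*
$$\mathbb P\big(\mathbf 1\{p(\xi)>0\}\ne\mathbf 1\{p(\xi')>0\}\big)\le8d/\sqrt b.$$

Since [15] is a recent preprint, a proof is included in Section S.4.

*Proof of Proposition 2.* Let $P(D)$ be a polynomial of degree at most $d$ in finitely many sums of the form $\sum_{z'\in D}\varphi(z')$. We claim that
$$\mathbb P\big(\mathbf 1\{P(D)>0\}\ne\mathbf 1\{P(D^{(b)})>0\}\big)\le8d/\sqrt b.\tag{S1}$$
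Following [16, 17], draw independent samples $D^{+1},D^{-1}\sim\pi^m$ and independent uniform labels $\ell_1,\dots,\ell_m\in\{1,\dots,b\}$. For $\xi\in\{\pm1\}^b$, let $D(\xi)$ take its $j$-th point from $D^{\xi_{\ell_j}}$. The pair $(D(\xi),D(\xi'))$ has the law of $(D,D^{(b)})$. Given the samples and labels, each sum is affine in $\xi$, so $P(D(\xi))$ has degree at most $d$. The theorem gives (S1).

Fix $z,z'$, with scores $s,s'$. Write $A,W$ and $A',W'$ for the kernel sums at $x$ and $x'$. Then $g_{z,z'}(D)=\mathbf 1\{P(D)>0\}$, where
$$P=\begin{cases}sWA'-s'W'A,&A>0,\ A'>0,\\ sW-s'A,&A>0=A',\\ sA'-s'W',&A=0<A',\\ s-s',&A=A'=0.\end{cases}$$
For $A$ to pass from positive to zero, the first point that contributes a positive term must be redrawn. As $(D,D^{(b)})$ is an exchangeable pair, $\mathbf 1\{A>0\}$ changes with probability at most $2/b$. The same holds for $A'$. If neither indicator changes, then $g_{z,z'}$ can change only if the threshold function of one of the first three polynomials does. By (S1), the total probability is at most
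$$4/b+(16+8+8)/\sqrt b\le36/\sqrt b.$$

For nearest neighbours, the set of redrawn indices is independent of $D$, and it is also independent of $D^{(b)}$. With probability at least $1-2k/b$, it contains none of the $k$ neighbours of $x$ in either sample. Both neighbourhoods then consist of the $k$ nearest retained points. Doing the same for $x'$ gives the bound $\min(1,4k/b)\le2\sqrt{k/b}$. ∎

### S.2.2 From comparisons to ranks

Define the population rank $u(z)=\pi\{z':\sigma_{D_N}(z')<\sigma_{D_N}(z)\}$.

**Lemma S.2 (main technical result).** *For a $\kappa$-stable estimator, every $z$ and every $t>0$,*
$$\mathbb P\big(|r(z)-u(z)|>t\big)\le20\,\kappa\,t^{-3/2}m^{-1/2}.$$

*Proof.* The claim is trivial if $t\ge1$, and also if $t<1$ and $tm<4$. Otherwise take $b=\lceil tm/4\rceil$, so that $tm/4\le b\le tm/2$.

*Smoothing.* Write $g(z';D)=g_{z,z'}(D)$ and $h(z';D)=\mathbb E[g(z';D^{(b)})\mid D]$. Both are symmetric in $D$. Since $g$ takes values in $\{0,1\}$, for each $z'$ we have
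$$\mathbb E|g-h|=\mathbb P\big(g(z';D)\ne g(z';D^{(b)})\big)\le\kappa/\sqrt b.\tag{S2}$$

Let $g(z';\cdot)=\sum_{S\subseteq\{1,\dots,m\}}g_S$ be the orthogonal Hoeffding decomposition in $L^2(\pi^m)$, and let $\theta=1-1/b$. Then $h=\sum_S\theta^{|S|}g_S$, and the probability in (S2) equals $2\sum_S(1-\theta^{|S|})\|g_S\|_2^2$. Write $\mathbb E_j$ for integration over the $j$-th point. The inequality $l\theta^{2l}\le b(1-\theta^l)$, valid for all integers $l\ge0$, gives
$$\sum_{j=1}^m\|h-\mathbb E_jh\|_2^2=\sum_S|S|\theta^{2|S|}\|g_S\|_2^2\le\frac{\kappa\sqrt b}2.$$
By symmetry, for each $j$ and $z'$,
$$\|h-\mathbb E_jh\|_2^2\le\iota:=\frac{\kappa\sqrt b}{2m}.\tag{S3}$$
By Jensen's inequality, the same bound holds for $\bar h(D)=\int h(z';D)\,\pi(dz')$.

*Decomposition.* Let $\eta_i=h(Z_i;D_i)-\bar h(D_i)=(1-\mathbb E_i)h(Z_i;D_i)$. Then $r(z)-u(z)=R_1+R_2$, where
$$R_1=\frac1N\sum_i(g-h)(Z_i;D_i)-\int(g-h)(z';D_N)\,\pi(dz'),$$
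$$R_2=\frac1N\sum_i\eta_i+\frac1N\sum_i\big(\bar h(D_i)-\bar h(D_N)\big).$$
Since $Z_i$ is independent of $D_i$, (S2) gives $\mathbb E|R_1|\le2\kappa/\sqrt b$.

For $i\ne j$, the identities $\mathbb E_i\eta_i=\mathbb E_j\eta_j=0$ give
$$\mathbb E[\eta_i\eta_j]=\mathbb E\big[(\eta_i-\mathbb E_j\eta_i)(\eta_j-\mathbb E_i\eta_j)\big]\le\iota.$$
The inequality uses Cauchy–Schwarz, (S3), and the fact that $1-\mathbb E_i$ is an $L^2$ contraction commuting with $\mathbb E_j$. Also $\mathbb E\eta_i^2\le1/4$.

Up to order, $D_i$ and $D_N$ differ by one redrawn point when $i\neq N$. Hence $\|\bar h(D_i)-\bar h(D_N)\|_2^2\le2\iota$. Using $\iota\ge1/m$, we obtain
$$\mathbb ER_2^2\le2\Big(\frac1{4N}+\iota\Big)+4\iota\le8\iota=\frac{4\kappa\sqrt b}m.$$

*Conclusion.* Markov's inequality, applied to $|R_1|$ and to $R_2^2$, gives
$$\mathbb P(|r-u|>t)\le\frac{4\kappa}{t\sqrt b}+\frac{16\kappa\sqrt b}{t^2m}\le(8+8\sqrt2)\,\kappa\,t^{-3/2}m^{-1/2}.\qquad∎$$

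### S.2.3 From ranks to coverage

*Proof of Theorem 3.* Define
$$G(t)=\pi\{z:|r(z)-u(z)|>t\},\qquad\Gamma=\inf_{t>0}\,\{t+G(t)\}.$$
The infimum can be taken over rational $t$, so $\Gamma$ is measurable. By Lemma S.2 and Fubini's theorem, $\mathbb EG(t)\le20\kappa t^{-3/2}m^{-1/2}$. Hence
$$\mathbb P(\Gamma>\varepsilon)\le\mathbb P\big(G(\varepsilon/2)>\varepsilon/2\big)\le20\cdot2^{5/2}\kappa\,\varepsilon^{-5/2}m^{-1/2},$$
and $20\cdot2^{5/2}<114$. The choice $t=4(\kappa^2/m)^{1/5}$ gives $\mathbb E\Gamma\le6.5\,(\kappa^2/m)^{1/5}$.

Now condition on $\mathcal C$. Let $F$ be the distribution function of $S=\sigma_{D_N}(Z)$, and let $V$ be an independent uniform variable. Then
$$U=F(S-)+V\big(F(S)-F(S-)\big)$$
is uniform on $[0,1]$, and $U\ge F(S-)=u(Z)$. By (2), miscoverage implies $r(Z)\ge1-\alpha$. For every $t>0$, the miscoverage event is therefore contained in
$$\{U\ge1-\alpha\}\ \cup\ \{1-\alpha-t\le U<1-\alpha\}\ \cup\ \{|r(Z)-u(Z)|>t\}.$$
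Lemma S.1 applies to the first event. The other two have total probability at most $t+G(t)$. Conditioning on $X\in\omega$ and minimizing over $t$ proves (b). Part (a) is the case $\rho=1$.

In case (c), $S$ has no atoms, so $u(Z)$ is uniform. Since $Q_\alpha/N\le1-\alpha+2/N$, miscoverage occurs whenever $u(Z)\ge1-\alpha+2/N+t$ and $|r(Z)-u(Z)|\le t$. This has probability at least $\alpha-2/N-t-G(t)$. ∎

## S.3 Worst-Case Constructions

We specify the law of $(X,s)$. Any such law is realized by the absolute error with $\mu=0$ and $y=s$.

We use two standard consequences of Stirling's formula. For fixed $p\in(0,1)$, every value of a $\mathrm{Bin}(l,p)$ variable has probability $O(l^{-1/2})$. For large $l$, every integer within $O(\sqrt l)$ of $lp$ has probability at least a constant times $l^{-1/2}$.

### S.3.1 Proof of Theorem 5

Fix $\beta,\gamma>0$ with $\beta+\gamma<1$. Constants may depend on these two numbers, and $N$ is large. Let $M$ be an integer with $2\le M\le N^{1/5}$, and put $v=\gamma/(4M)$ and $\bar n=4vN$. Use the following distribution, where $a$ ranges over the *cells* $1,\dots,M$.

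| $(X,s)$ | $(0,0)$ | $(0,1)$ | $(a,1)$ | $(a,2)$ |
|---|---|---|---|---|
| name | zero | filler | low | high |
| probability | $\beta$ | $1-\beta-\gamma$ | $v$ | $3v$ |

Let $n_a$ be the number of calibration points in cell $a$, and let $f_a$ be the fraction of them that are high. Call two cells *close* if $|f_a-f_{a'}|\le0.6/\bar n$.

Let $\mathcal G$ be the event that the zero count and all $2M$ low and high counts are within $vN/(20M)$ of their means. This margin is at least $\gamma N^{3/5}/80$, so Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=o(N^{-1/2})$, uniformly in $M$. On $\mathcal G$, every cell has $n_a\in[0.9\bar n,1.1\bar n]$ and $f_a\ge0.7$.

**A close pair causes undercoverage.** Work on $\mathcal G$. A low calibration point in cell $a$ has rescaled score $1/(1+f_a^+)<1$, where
$$f_a^+=\frac{n_af_a}{n_a-1}>f_a+\frac{0.6}{\bar n}.$$
A low test point in a different cell $a'$ is compared with it using the score $1/(1+f_{a'})$. The test point therefore wins whenever $f_{a'}\le f_a+0.6/\bar n$. High and filler test points have rescaled score at least $1$, so they beat all low points. Every test point with $s>0$ beats all zero points.

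Relabel the cells so that $f_1\ge\dots\ge f_M$. If some pair is close, then some consecutive pair $j,j+1$ is close. A low test point in cell $j$ beats the low points of cells $1,\dots,j-1$ and $j+1$. A low test point in a later cell beats those of cells $1,\dots,j$.

Thus every test point, other than zero points and low points in cells before $j$, beats at least $N(\beta+(j-\frac14)v)$ calibration points. Define $\alpha$ by
$$1-\alpha=\beta+(j-\tfrac12)v.$$
For $vN\ge8$, we have $Q_\alpha\le(1-\alpha)N+2\le N(\beta+(j-\frac14)v)$. By (2),
$$\mathrm{err}_\alpha\ge1-\beta-(j-1)v=\alpha+\frac\gamma{8M}.\tag{S4}$$

**Probability of a close pair.** Condition on cell sizes $n_a\in[0.9\bar n,1.1\bar n]$. The variables $n_af_a\sim\mathrm{Bin}(n_a,3/4)$ are then independent. By Chebyshev's inequality, $|f_a-3/4|\le\bar n^{-1/2}$ with probability at least $3/4$. Any such value is within $1/(1.8\bar n)<0.6/\bar n$ of a possible value of $f_{a'}$. Hence a given pair is close with probability at least $c\bar n^{-1/2}$.

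Conversely, given any $f_a$, at most two values of $f_{a'}$ make the pair close. Their total probability is at most $C\bar n^{-1/2}$.

Let $T$ count the close pairs, and put $\lambda=M^2\bar n^{-1/2}\le\gamma^{-1/2}$. Treating identical, overlapping and disjoint pairs separately, we get
$$\mathbb ET\ge c\lambda,\qquad\mathbb ET^2\le C(\lambda+M^3/\bar n+\lambda^2)\le C'\lambda.$$
So $\mathbb P(T>0)\ge(\mathbb ET)^2/\mathbb ET^2\ge c'\lambda$. Remove the conditioning and subtract $\mathbb P(\mathcal G^c)$. It follows that (S4) holds for some $j<M$ with probability at least $c''M^{5/2}N^{-1/2}$.

**Parameters.** For (a), take $\beta=1-\alpha_1$, $\gamma=\alpha_1-\alpha_0$, $\varepsilon_0=\gamma/18$ and $M=\lfloor\min\{\gamma/(9\varepsilon),N^{1/5}\}\rfloor$. The level in (S4) lies in $[\alpha_0,\alpha_1]$, and $\gamma/(8M)>\varepsilon$.

For (b), take $M=2$, $\gamma=\alpha$ and $\beta=1-17\alpha/16$. Then $j=1$, and the level in (S4) is the prescribed one. ∎

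### S.3.2 Proof of Proposition 6

Consider all $n=N+1$ points together. Say that $i$ beats $j$ if it has the larger rescaled score when both are left out. Call $i$ *uncovered* if it fails to beat at most $N-Q_\alpha=\lfloor\alpha n\rfloor-1$ of the other points. By (2) and exchangeability, the marginal miscoverage is the expected fraction of uncovered points.

**Part (a).** Let $q=\lfloor\alpha n\rfloor-2$. Take $2q+1$ points with $s=1$, indexed modulo $2q+1$, and one anchor with $s=2$. Give the remaining points $s=0$. All inputs are distinct, and the points are presented in uniformly random order. Let $K(i,\cdot)$ equal $1$ at the anchor and at $i+1,\dots,i+q$, and let all other kernel values be $0$.

For $j\in\{i+1,\dots,i+q\}$, the scales with both points left out are $1+1/q$ at $i$ and $1+1/(q+1)$ at $j$. So $j$ beats $i$. Each cyclic point thus beats $q$ cyclic points and all zero points. It fails to beat at most $q+1$ points and is uncovered. The miscoverage is at least $(2q+1)/n\ge2\alpha-5/n$.

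**Part (b): construction.** Let $\gamma=\alpha-n^{-2/5}$, $M=\lfloor\vartheta n^{1/3}\rfloor$ and $\bar n=\gamma n/M$, where the small constant $\vartheta$ is chosen at the end. A point is low ($s=1$) with probability $\gamma$, high ($s=2$) with probability $\gamma/2$, and zero ($s=0$) otherwise. Its input records this type and three coordinates, independent given the type:

- a cell $a$, uniform on $\{1,\dots,M\}$;
- a slope $t$, uniform on $[-\frac12,-\frac14]\cup[\frac14,\frac12]$;
- a weight $w$, equal to a fixed irrational $w_*\in(\frac12,\frac12+\frac1n)$ for high points, and a fair bit otherwise.

Set $K(x,x')=0$ if $x'$ has type zero, and $K(x,x')=1+tw'\mathbf 1\{a=a'\}$ otherwise.

Let $H,L$ count the high and low points, and let $H_a,L_a$ count them in cell $a$. Let $B_a$ count the low points of weight $1$ in cell $a$. Except with probability $o(1/n)$, every cell has $H_a\ge3$ and $L_a\in[\bar n/2,2\bar n]$, and we work on this event. Put
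$$T=H+L-2,\qquad Y_a=w_*H_a(L-2)/H.$$
Each $Y_a$ is irrational.

**Comparisons.** High points beat all low and zero points, and low points beat all zero points. Now leave out two low points $i,j$. Let $a$ be the cell of $i$, and let $B_a^{ij}$ be what remains of $B_a$. The scale at $i$ is
$$1+\frac{H+t_iw_*H_a}{T+t_i(w_*H_a+B_a^{ij})}=1+\frac HT+\frac H{T^2}\,e_{ij},\qquad e_{ij}=(Y_a-B_a^{ij})\frac{t_i}{1+t_i\phi},$$
where $\phi=(w_*H_a+B_a^{ij})/T\in[0,1]$. So $i$ beats $j$ exactly when $e_{ij}<e_{ji}$. The factor $t_i/(1+t_i\phi)$ is increasing in $t_i$, and its absolute value lies in $[\frac15,1]$.

Call a cell *critical* if $0<B_a-Y_a<2$. Call it *near* if $|B_a-Y_a|\le12$, and *far* otherwise. Then $|e_{ij}|<2$ if $i$ is in a critical cell, and $|e_{ij}|>2$ if $i$ is in a far cell. If the cell of $i$ is not critical, the sign of $e_{ij}$ does not depend on $j$. Call such a point *leading* if this sign is negative.

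The classification of the cells is independent of the slopes. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, except with probability $o(1/n)$, the following counts hold up to $O(n^{0.55})$:

- $H=\gamma n/2$ and $L=\gamma n$.
- Half of the low points in non-critical cells are leading, as are half of those in far cells.
- For every cell $a$, bit $w$ and interval $\mathcal I$, the cell has $L_a\mathbb P(t\in\mathcal I)/2$ low points with weight $w$ and slope in $\mathcal I$.

We restrict to this event and omit errors $O(n^{0.55})$ from the counts below. Since $\gamma n=\alpha n-n^{3/5}$, a point is uncovered if it fails to beat at most $H+L/2+O(n^{0.55})$ others.

**Counting uncovered points.** Let $V$ be the number of near cells. High points are uncovered. A leading point in a far cell beats every low point that is not leading, so it is uncovered too. This gives at least $H+L/2-V\bar n$ uncovered points in every case. If no cell is critical, all leading points are uncovered, and the count is at least $H+L/2$.

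Suppose that $V=1$ and that the near cell $a$ is critical. A low point of $a$ beats all non-leading low points outside $a$. It is therefore uncovered if it beats half of the low points of $a$. Within the cell, $i$ beats $j$ exactly when
$$(Y_a-B_a+w_i+w_j)(t_i-t_j)<0.$$

Assume first that $0<B_a-Y_a<1$. A point of weight $0$ beats the weight-$0$ points of smaller slope and the weight-$1$ points of larger slope. These number $L_a/2$. A point of weight $1$ beats all points of larger slope, and these number at least $L_a/2$ if its own slope is negative. So at least $3L_a/4$ low points of $a$ are uncovered. The case $1<B_a-Y_a<2$ is the same after exchanging the two weights and reversing the order of the slopes. In both cases, the total count is at least
$$H+L/2+L_a/4\ge H+L/2+\bar n/8.$$

Let $V_c\le V$ be the number of critical cells. Since $V\mathbf 1\{V\ge2\}\le V(V-1)$, the expected number of uncovered points is at least
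$$\alpha n-O(n^{3/5})+\frac{\bar n}8\Big(\mathbb EV_c-9\,\mathbb E[V(V-1)]-o(1)\Big).\tag{S5}$$

**Probability of a critical cell.** Given the types and cells, the $Y_a$ are fixed and the $B_a\sim\mathrm{Bin}(L_a,1/2)$ are independent. With $\lambda=M\bar n^{-1/2}$, this gives $\mathbb E[V(V-1)]\le C\lambda^2+o(1)$.

By Chebyshev's inequality for $H_a,L_a,H$ and $L$, we have $|Y_a-L_a/2|\le C\sqrt{\bar n}$ with probability at least $1/2$. Hence $\mathbb EV_c\ge c\lambda$. The constants $c,C$ do not depend on $\vartheta$, and $\lambda\to\vartheta^{3/2}\alpha^{-1/2}$. For small $\vartheta$, the bracket in (S5) is therefore bounded below by a positive constant. Since $\bar n$ has order $n^{2/3}$, dividing (S5) by $n$ proves (b). ∎

## S.4 The Average Sensitivity Theorem

This section gives the commutator argument of [15]. Nothing in it is claimed as new.

Subtracting a small positive constant from $p$, we may assume that it has no zeros on the cube. In the Euclidean space of functions on $\{\pm1\}^b$, let $V_k=\{\sqrt{|p|}\,q:\deg q\le k\}$ and $V_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, which has rank $\binom bk$. Put $\Lambda=\sum_k(k-b/2)\Pi_k$, so that $\|\Lambda\|_F^2=b2^b/4$.

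**The entries of $\Lambda$.** Multiplication by $\xi_i$ is a symmetric orthogonal operator $T_i$ that maps $V_k$ into $V_{k+1}$. Hence $\Pi_kT_i\Pi_l=0$ for $|k-l|>1$. With the unitary $U=\sum_k\mathrm i^k\Pi_k$, comparing blocks gives
$$\Lambda T_i-T_i\Lambda=(UT_iU^*-U^*T_iU)/(2\mathrm i).$$
This commutator has operator norm at most $1$, and its entries are $\Lambda_{\xi\zeta}(\zeta_i-\xi_i)$. So the off-diagonal entries of $\Lambda$ have absolute value at most $1/2$. Summing squared Frobenius norms over $i$ also gives
$$\sum_{\xi,\zeta}\mathrm{dist}(\xi,\zeta)\,\Lambda_{\xi\zeta}^2\le b2^b/4=\|\Lambda\|_F^2,$$
where $\mathrm{dist}$ is the Hamming distance.

Let $a_0,a_1,a_2$ be the sums of $\Lambda_{\xi\zeta}^2$ over ordered pairs at distance $0$, $1$ and at least $2$. The last inequality gives $a_2\le a_0$. Therefore
$$\sum_{\mathrm{dist}(\xi,\zeta)=1}\big(\tfrac14-\Lambda_{\xi\zeta}^2\big)=a_0+a_2\le2a_0,\tag{S6}$$
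and every summand is nonnegative.

**Sensitive edges.** Let $E$ be the set of ordered neighbouring pairs on which $p$ changes sign, and put $a_*=\sum_E\Lambda_{\xi\zeta}^2$. By (S6), $|E|/4\le a_*+2a_0$. Let $S$ be multiplication by $\mathrm{sgn}(p)\prod_i\xi_i$. This function takes equal values at the two ends of each pair in $E$, so
$$\|\Lambda S+S\Lambda\|_F^2\ge4a_0+4a_*\ge|E|/2.$$

The numbers $2^{-b}\|\Pi_kS\Pi_l\|_F^2$ define a law for $(k,l)$ with both marginals $\mathrm{Bin}(b,1/2)$. They vanish when $k+l+d<b$, because $\prod_i\xi_i$ is orthogonal to all polynomials of degree below $b$. Under this law, $A=k-b/2$ and $B=b/2-l$ are identically distributed, $B-A\le d$, and
$$2^{-b}\|\Lambda S+S\Lambda\|_F^2=\mathbb E(A-B)^2.$$

For $\psi(t)=t|t|$, we have
$$\tfrac12(A-B)^2\le|\psi(A)-\psi(B)|\le|A-B|\,(|A|+|B|).$$
Since $\mathbb E\psi(A)=\mathbb E\psi(B)$, it follows that
$$\mathbb E(A-B)^2\le4\,\mathbb E\big(\psi(B)-\psi(A)\big)_+\le4d\,\mathbb E(|A|+|B|)\le4d\sqrt b.$$
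Hence $|E|/(b2^b)\le8d/\sqrt b$. ∎
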